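# Does One Contraction Suffice for Warm-Started Bilevel Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate implicit differentiation (AID) is a standard approach to bilevel optimization. Each update spends $N$ steps on an inner problem and $Q$ steps on a linear system. The main theorem of Ji, Liu, Liang and Ying (2022) gives an $\mathcal O(1/K)$ rate for the warm-started method with general $N$ and $Q$. We give a short, self-contained proof of that theorem, with the same assumptions, the same outer stepsize and smaller constants. The proof follows a single error, which bounds the hypergradient bias and contracts by a factor $\theta$ under the two loops. One constant $\ell$ controls both the drift of this error and the smoothness of the objective. For any outer stepsize up to $(1-\theta)/\ell$, convergence follows by adding two inequalities whose error terms cancel exactly. The same bound recovers the recent $\mathcal O(\kappa^5/K)$ single-loop rate under weaker assumptions, and gives $\mathcal O(\kappa^4/K)$ after a one-time warm-up.

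## 1 Introduction

Hyperparameter optimization and meta-learning both tune one variable through the solution of a training problem in another (Pedregosa, 2016; Franceschi et al., 2018). They lead to the bilevel problem

$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^q}g(x,y). \tag{1}
$$

Here $g(x,\cdot)$ is strongly convex with condition number $\kappa=L/\mu$ (see Section 3), and $\Phi$ need not be convex.

The optimizer AID-BiO estimates $\nabla\Phi$ by running $N$ gradient steps toward $y^*(x)$ and $Q$ steps toward the solution of a linear system. Early analyses used long loops, so that both solutions are accurate (Ghadimi and Wang, 2018; Ji et al., 2021; Arbel and Mairal, 2022). Theorem 1 of Ji et al. (2022) also allows $N$ and $Q$ to be as small as one. Its proof estimates differences of matrix powers and of truncated Neumann series. It then couples two squared errors through Young's inequality, unrolls the recursion, and bounds a double sum.

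The closest later work is by Zhou et al. (2026), who sharpen the case $N=Q=1$ by using a weighted sum of unsquared errors. They assume that $f$ is globally Lipschitz, track an additional auxiliary sequence, and also unroll their recursion. Table 1 compares these arguments with ours, and Appendix A discusses further work.

**Table 1:** Ingredients of three convergence proofs for AID-BiO.

| | Ji et al. (2022) | Zhou et al. (2026) | This paper |
|---|---|---|---|
| Loop lengths | general $N,Q$ | $N=Q=1$ | general $N,Q$ |
| $\nabla_yf$ bounded | at $y^*(x)$ | everywhere | at $y^*(x)$ |
| Linear-system error | perturbed matrix powers | auxiliary solution and its drift | one residual bound |
| Smoothness of $\Phi$ | quoted | separate lemma | part of the drift bound |
| Outer recursion | unrolled | unrolled | one-step cancellation |
| Rate for $N=Q=1$ | $\kappa^6/K$ | $\kappa^5/K$ after warm-up | $\kappa^{4.5}/K$, or $\kappa^4/K$ after warm-up |

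- Our main contribution is a simpler proof of Theorem 1 of Ji et al. (2022). We prove a bound with one stepsize condition (Theorem 1 below) and check that their parameters satisfy it (Theorem 2).
- As a by-product, we obtain their $N$-loop complexity and improve their No-loop complexity (Corollaries 1 and 2).

We borrow the weighted sum of unsquared errors from Zhou et al. (2026). Direct comparison with the exact linear-system solution appears in Dagréou et al. (2022). The descent inequality and the form of the potential are familiar from Li et al. (2021) and Richtárik et al. (2021). What we add is a choice of error for which the whole analysis reduces to two constants, $\theta$ and $\ell$. The error is measured at the warm start, and its weights are read off from the hypergradient bias. Its recursion is then a convex combination, which can be squared with no parameters to tune.

## 2 Algorithm

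Write $z=(x,y)$ and define

$$
G(z,v)=\nabla_xf(z)-\nabla_x\nabla_yg(z)\,v,\qquad R(z,v)=\nabla_y^2g(z)\,v-\nabla_yf(z).
$$

Let $z^*(x)=(x,y^*(x))$, and let $v^*(x)$ solve $R(z^*(x),v)=0$. Under the assumptions of Section 3, the implicit function theorem applies to $\nabla_yg(x,y^*(x))=0$. Together with the chain rule, it gives

$$
\frac{\partial y^*(x)}{\partial x}=-\big[\nabla_y^2g(z^*(x))\big]^{-1}\big[\nabla_x\nabla_yg(z^*(x))\big]^{\top},\qquad \nabla\Phi(x)=G(z^*(x),v^*(x)). \tag{2}
$$

AID-BiO evaluates $G$ at running approximations of $y_k^*:=y^*(x_k)$ and $v_k^*:=v^*(x_k)$.

> **Algorithm 1 (AID-BiO).** Given $\alpha,\eta,\beta>0$, integers $N,Q\ge1$, and starting points $x_0$, $y_0^0=y_0$, $v_0^0=v_0$, repeat for $k=0,1,\dots$:
>
> 1. Set $y_k^t=y_k^{t-1}-\alpha\nabla_yg(x_k,y_k^{t-1})$ for $t=1,\dots,N$, and put $z_k=(x_k,y_k^N)$.
> 2. Set $v_k^t=v_k^{t-1}-\eta R(z_k,v_k^{t-1})$ for $t=1,\dots,Q$.
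> 3. Set $d_k=G(z_k,v_k^Q)$ and $x_{k+1}=x_k-\beta d_k$.
> 4. Warm-start with $y_{k+1}^0=y_k^N$ and $v_{k+1}^0=v_k^Q$.

## 3 Definitions and Assumptions

We work under the four assumptions of Ji et al. (2022). Vector norms are Euclidean and matrix norms are operator norms.

**Assumption 1.** For each $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 2.** The maps $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $z$.

**Assumption 3.** The maps $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz in $z$.

**Assumption 4.** For each $x$, we have $\|\nabla_yf(x,y^*(x))\|\le M$.

These assumptions and (2) immediately give

$$
\mu I\preceq\nabla_y^2g\preceq LI,\qquad \|\nabla_x\nabla_yg\|\le L,\qquad \|v^*(x)\|\le\frac M\mu,\qquad \Big\|\frac{\partial y^*(x)}{\partial x}\Big\|\le\kappa. \tag{3}
$$

We write $D=L+\rho M/\mu$ and $\Delta_\Phi=\Phi(x_0)-\inf\Phi$, and take $\Delta_\Phi$ to be finite.

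**Definition 1.** A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|^2\le\epsilon$. Until some iterate is $\epsilon$-stationary, $\mathrm{Gc}(\epsilon)$ counts gradient evaluations and $\mathrm{MV}(\epsilon)$ counts Jacobian- and Hessian-vector products.

Throughout, the loop stepsizes satisfy

$$
0<\alpha\le\frac{2L-\mu}{L^2},\qquad 0<\eta\le\frac2{L+\mu}. \tag{4}
$$

This includes all $\alpha,\eta\in(0,1/L]$. It is exactly the range in which $\|I-\alpha H\|^2\le1-\alpha\mu$ and $\|I-\eta H\|\le1-\eta\mu$ for every symmetric $H$ with $\mu I\preceq H\preceq LI$. Ji et al. (2022) leave the range implicit, and their proof uses these two per-step contraction rates. We denote the contraction factors of the two loops by

$$
a=\big(\max\{1-\alpha\mu,\ \alpha L-1\}\big)^N,\qquad b=(1-\eta\mu)^Q .
$$

By (4), $a,b\in[0,1)$ and $a^2\le(1-\alpha\mu)^N$.

## 4 Convergence Analysis of AID-BiO

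### 4.1 Convergence Rate and Computational Complexity

Fix a weight $c\ge1$ and define

$$
\begin{gathered}
E_k=cD\|y_k^0-y_k^*\|+L\|v_k^0-v_k^*\|,\\
\theta=\max\Big\{b,\ a\Big(1+\frac{(1-b)\kappa}{c}\Big)\Big\},\qquad
\ell=(c+\kappa)(1+\kappa)D .
\end{gathered}
$$

The choice $c=1$ suffices for the theorem of Ji et al. (2022).

**Theorem 1.** *Under Assumptions 1–4 and (4), suppose that $0<\beta\ell\le1-\theta$. Then, for every initialization and every $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{2\Delta_\Phi}{\beta K}+\frac{\theta E_0^2}{(1-\theta)K}. \tag{5}
$$

For any $N,Q$ and any stepsizes in (4), a large enough $c$ makes $\theta<1$. So no relation between the two loops is required. When $\theta=0$, (5) is the usual bound for gradient descent.

The next result is the main theorem of Ji et al. (2022). The conventions $\lambda>0$ and $y_0=v_0=0$ are those of their proof.

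**Theorem 2 (Theorem 1 of Ji et al., 2022).** *Under Assumptions 1–4 and (4), let $y_0=v_0=0$. Put $r=C_Q^2/D^2$, where*

$$
C_Q=\frac{Q(1-\eta\mu)^{Q-1}\rho M\eta}{\mu}+\frac{1-(1-\eta\mu)^Q(1+\eta Q\mu)}{\mu^2}\rho M+\big(1-(1-\eta\mu)^Q\big)\frac L\mu .
$$

*Suppose that $\lambda>0$ satisfies*

$$
(1+\lambda)(1-\alpha\mu)^N\Big(1+4r\Big(1+\frac1{\eta\mu}\Big)L^2\Big)\le1-\eta\mu. \tag{6}
$$

*Take $\beta=\min\big\{\frac1{12L_\Phi},\sqrt{\frac{\eta\mu}{18L^2\widetilde w}}\big\}$, where*

$$
\begin{aligned}
L_\Phi&=L+\frac{2L^2+\rho M^2}{\mu}+\frac{2\rho LM+L^3}{\mu^2}+\frac{\rho L^2M}{\mu^3},\\
\widetilde w&=\frac{(1-\eta\mu)\eta\mu}{3\lambda rL^2}\Big(1+\frac{\rho^2M^2}{L^2\mu^2}\Big)\frac{L^2}{\mu^2}\\
&\quad+\Big(1+\frac1{\eta\mu}\Big)\Big(L^2+\frac{\rho^2M^2}{\mu^2}\Big)\Big(\frac{16(1-\eta\mu)^{2Q}}{\mu^2}+\frac{4(1-\eta\mu)\eta\mu}{3\lambda L^2}\Big)\frac{L^2}{\mu^2}.
\end{aligned}
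$$

*Then, for every $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{8\Delta_\Phi}{\beta K}+\frac{21L^2\Big(\big(1+\frac{\rho^2M^2}{L^2\mu^2}\big)\|y_0^*\|^2+\big(\frac{3M}\mu+\frac{2L}\mu\|y_0^*\|\big)^2\Big)}{\eta\mu K}. \tag{7}
$$

Our proof gives (7) with $2$ and $6$ in place of $8$ and $21$. The quantities $C_Q,r,\lambda,\widetilde w$ and $L_\Phi$ play no part in the convergence argument. They enter only when we check that $\beta\ell\le1-\theta$.

Ji et al. (2022) apply their theorem to two implementations, which we now treat with Theorem 1. In both corollaries, Assumptions 1–4 hold, $v_0=0$ and $Q=\Theta(1)$. As in their paper, orders in $\kappa$ treat $L,\rho,M$ as constants, and $\Delta_\Phi$ and $\Delta_y:=\|y_0-y_0^*\|^2$ as $\mathcal O(1)$.

**Corollary 1 ($N$-loop).** *Take $\alpha=\eta=1/L$, $N\ge1+\kappa\ln(1+Q)$, $c=1$ and $\beta=1/(\kappa\ell)$. Then the bound (5) holds and is $\mathcal O(\kappa^4/K)$. For $N=\widetilde{\mathcal O}(\kappa)$, this gives $\mathrm{Gc}(\epsilon)=\widetilde{\mathcal O}(\kappa^5\epsilon^{-1})$ and $\mathrm{MV}(\epsilon)=\mathcal O(\kappa^4\epsilon^{-1})$.*

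**Corollary 2 (No-loop).** *Take $N=1$, $c\in[1,\kappa]$, $\alpha=1/L$, $\eta=c/(2Q\kappa L)$ and $\beta=\eta\mu/\ell$. Then*

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2=\mathcal O\Big(\frac{\kappa^5}{cK}+\frac{c\kappa^4\Delta_y}{K}\Big).
$$

*For $c=\sqrt\kappa$, both complexities are $\mathcal O(\kappa^{4.5}\epsilon^{-1})$. For $c=\kappa$, both are $\mathcal O(\kappa^4\epsilon^{-1})$ if $y_0$ is first improved by $\lceil\kappa\ln\kappa\rceil$ gradient steps on $g(x_0,\cdot)$.*

### 4.2 Comparison among the Proofs

**The linear system.** Ji et al. (2022) expand $v_k^Q$ and $v_k^*$ as matrix polynomials and compare them term by term, which produces $C_Q$. Zhou et al. (2026) introduce the exact solution of the system at $z_k$, and must then control how it moves with the inner iterate. We use only that $v_k^*$ has a small residual in the system being solved. The same residual bound shows that $v^*$ is Lipschitz, and hence that $\Phi$ is smooth.

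**The outer step.** Both earlier proofs bound the current bias by a discounted sum of past true hypergradients. We keep the drift in terms of the actual direction $d_k$. The descent inequality already contains a negative multiple of $\|d_k\|^2$, which cancels the drift in the same iteration.

## 5 Conclusion

The convergence of warm-started AID-BiO for general loop lengths follows from one contraction and one descent inequality. This proves the main theorem of Ji et al. (2022) in full and improves its No-loop corollary. Our complexities are upper bounds, so they do not decide which implementation is fastest. We have not treated that paper's separate results on cold-started linear solves or iterative differentiation.

# Supplementary Materials

## A Expanded Related Work

**Warm-started bilevel optimization.** Arbel and Mairal (2022) analyze both warm starts through a $2\times2$ recursion for squared errors. They use loops of length $\widetilde{\mathcal O}(\kappa)$ and also cover stochastic problems. Suonperä and Valkonen (2022, 2026) study single-step inner methods through tracking estimates, and Li et al. (2024) obtain linear convergence from the small-gain theorem. The preprint arXiv:2612.27908 reports $\kappa^4$ scaling for related single-loop methods, so we claim no priority for that exponent.

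**Potential functions for inexact gradients.** The first line of (13) below is Lemma 2 of Li et al. (2021), which we rederive. That paper and Richtárik et al. (2021) combine it with a potential made of the objective and a squared estimation error. Chen et al. (2021) and Dagréou et al. (2022) use such potentials for stochastic bilevel problems. The latter also use estimates of the type (8)–(9).

## B Proof Sketch of Theorem 1

**Step 1: freezing the linear-system solution.** At $v=v^*(x)$, both $G$ and $R$ are $D$-Lipschitz in $z$. This yields every perturbation estimate we need (Lemma 1).

**Step 2: contracting the error.** The loops reduce $E_k$ to at most $\theta E_k$, which also bounds the bias. The outer step adds at most $\beta\ell\|d_k\|$ (Lemma 2).

**Step 3: cancelling.** The error term in the descent inequality is a multiple of $E_k^2-\|d_k\|^2$. The increment $E_{k+1}^2-E_k^2$ is bounded by a multiple of its negative.

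## C Proof of Theorem 1

Both lemmas are stated under the hypotheses of Theorem 1.

**Lemma 1.** *For all $x,x',z,v$,*

$$
\|G(z,v)-\nabla\Phi(x)\|\le D\|z-z^*(x)\|+L\|v-v^*(x)\|, \tag{8}
$$

$$
\|R(z,v^*(x))\|\le D\|z-z^*(x)\|, \tag{9}
$$

$$
\|\nabla\Phi(x')-\nabla\Phi(x)\|\le cD\|z^*(x')-z^*(x)\|+L\|v^*(x')-v^*(x)\|\le\ell\|x'-x\|. \tag{10}
$$

*Proof.* Since $\|v^*(x)\|\le M/\mu$, the maps $G(\cdot,v^*(x))$ and $R(\cdot,v^*(x))$ are Lipschitz with constant $L+\rho M/\mu=D$. Their values at $z^*(x)$ are $\nabla\Phi(x)$ and $0$. Moreover, $G(z,\cdot)$ is $L$-Lipschitz. This proves (8) and (9).

The first inequality of (10) follows from (8) at $(z,v)=(z^*(x'),v^*(x'))$, because $c\ge1$. For the second, observe that

$$
R(z^*(x'),v^*(x))=\nabla_y^2g(z^*(x'))\,\big(v^*(x)-v^*(x')\big).
$$

So (9) gives $\mu\|v^*(x')-v^*(x)\|\le D\|z^*(x')-z^*(x)\|$. The middle expression in (10) is therefore at most $(c+\kappa)D\|z^*(x')-z^*(x)\|$. Finally, $z^*$ is $(1+\kappa)$-Lipschitz by (3). ∎

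**Lemma 2.** *For all $k\ge0$,*

$$
\|d_k-\nabla\Phi(x_k)\|\le\theta E_k,\qquad E_{k+1}\le\theta E_k+\beta\ell\|d_k\| .
$$

*Proof.* We have $\nabla_yg(x_k,y)=H(y-y_k^*)$, where $H$ is the average of $\nabla_y^2g(x_k,\cdot)$ over the segment from $y_k^*$ to $y$. Each inner step thus multiplies the error by a matrix $I-\alpha H$ with $\mu I\preceq H\preceq LI$. Hence

$$
\|y_k^N-y_k^*\|\le a\|y_k^0-y_k^*\|.
$$

Since $R$ is affine in $v$,

$$
v_k^t-v_k^*=\big(I-\eta\nabla_y^2g(z_k)\big)(v_k^{t-1}-v_k^*)-\eta R(z_k,v_k^*).
$$

The matrix has norm at most $1-\eta\mu$, and $\|R(z_k,v_k^*)\|\le D\|y_k^N-y_k^*\|$ by (9). Using $\eta\sum_{t=0}^{Q-1}(1-\eta\mu)^t=(1-b)/\mu$, we obtain

$$
\|v_k^Q-v_k^*\|\le b\|v_k^0-v_k^*\|+(1-b)\frac D\mu\|y_k^N-y_k^*\| .
$$

The two loop estimates give the contraction

$$
\begin{aligned}
cD\|y_k^N-y_k^*\|+L\|v_k^Q-v_k^*\|
&\le a\big(c+(1-b)\kappa\big)D\|y_k^0-y_k^*\|+bL\|v_k^0-v_k^*\|\\
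&\le\theta E_k .
\end{aligned} \tag{11}
$$

The first claim follows from (8) and (11). For the second, replace $(y_k^*,v_k^*)$ by $(y_{k+1}^*,v_{k+1}^*)$ on the left of (11). By the warm start, the result is $E_{k+1}$. By the triangle inequality and (10), the replacement adds at most $\ell\|x_{k+1}-x_k\|=\beta\ell\|d_k\|$. ∎

### Proof of Theorem 1

Since $\beta\ell\le1-\theta$, Lemma 2 gives $E_{k+1}\le\theta E_k+(1-\theta)\|d_k\|$. By convexity of the square,

$$
E_{k+1}^2-E_k^2\le(1-\theta)\big(\|d_k\|^2-E_k^2\big). \tag{12}
$$

By (10), $\nabla\Phi$ is $\ell$-Lipschitz, so

$$
\Phi(x_{k+1})-\Phi(x_k)\le-\beta\langle\nabla\Phi(x_k),d_k\rangle+\tfrac12\ell\beta^2\|d_k\|^2.
$$

Apply the identity $-2\langle u,d\rangle=\|d-u\|^2-\|u\|^2-\|d\|^2$ to get

$$
\begin{aligned}
\frac2\beta\big(\Phi(x_{k+1})-\Phi(x_k)\big)+\|\nabla\Phi(x_k)\|^2
&\le\|d_k-\nabla\Phi(x_k)\|^2-(1-\beta\ell)\|d_k\|^2\\
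&\le\theta\big(E_k^2-\|d_k\|^2\big).
\end{aligned} \tag{13}
$$

The last step uses Lemma 2 and $\theta^2\le\theta\le1-\beta\ell$.

Add $\frac\theta{1-\theta}$ times (12) to (13). The right-hand sides cancel, leaving

$$
\|\nabla\Phi(x_k)\|^2\le V_k-V_{k+1},\qquad V_k:=\frac2\beta\big(\Phi(x_k)-\inf\Phi\big)+\frac\theta{1-\theta}E_k^2\ge0 .
$$

Summing over $k=0,\dots,K-1$ proves (5). ∎

## D Proof of Theorem 2

We apply Theorem 1 with $c=1$. Put $h=\eta\mu\in(0,1]$ and $s=(1-b)\kappa$. Then $b\le1-h$ and $s\ge h$, while $\theta=\max\{b,a(1+s)\}$ and $\ell=(1+\kappa)^2D$.

**The contraction factor.** Collecting terms in $C_Q$ gives

$$
C_Q=(1-b)\frac D\mu+Q\eta^2\rho M(1-h)^{Q-1}.
$$

Thus $rL^2\ge s^2$. Since $s\ge h$, it follows that $1+4r(1+1/h)L^2\ge(1+2s)^2$. Condition (6) now yields $a^2(1+2s)^2\le1-h$. Hence

$$
a(1+2s)\le1-\frac h2,\qquad\text{and so}\qquad 1-\theta\ge\frac h2. \tag{14}
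$$

**The stepsize.** Suppose first that $b\ge2/3$. Keep only the term of $\widetilde w$ that contains $(1-\eta\mu)^{2Q}=b^2$. Since $L^2+\rho^2M^2/\mu^2\ge D^2/2$ and $\ell\le4\kappa^2D$,

$$
L^2\widetilde w\ge\frac{8b^2\kappa^4D^2}{h}\ge\frac{b^2\ell^2}{2h}.
$$

The bound $\beta^2\le h/(18L^2\widetilde w)$ then gives $\beta\ell\le h/(3b)\le h/2\le1-\theta$.

Suppose instead that $b<2/3$. Then $s>1/3$, so (14) gives $a(1+s)\le\frac{1+s}{1+2s}<\frac45$. Thus $\theta<4/5$. Dropping the terms $L$ and $\rho M^2/\mu$ from $L_\Phi$ leaves

$$
L_\Phi\ge(\kappa^2+2\kappa)D\ge\tfrac34\ell .
$$

The bound $\beta\le1/(12L_\Phi)$ then gives $\beta\ell\le1/9<1-\theta$.

**The initial error.** Since $y_0=v_0=0$, we have $E_0\le L\|y_0^*\|+\frac{\rho M}\mu\|y_0^*\|+\frac{LM}\mu$. So $E_0^2$ is at most three times the sum of the squares of these terms. Also $\theta/(1-\theta)\le2/h$ by (14). Theorem 1 therefore gives

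$$
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{2\Delta_\Phi}{\beta K}+\frac{6L^2\Big(\big(1+\frac{\rho^2M^2}{L^2\mu^2}\big)\|y_0^*\|^2+\frac{M^2}{\mu^2}\Big)}{\eta\mu K},
$$

which implies (7). ∎

## E Proof of Corollary 1

Bernoulli's inequality gives $(1-b)\kappa\le Q$, and the choice of $N$ gives $a\le(1-1/\kappa)/(1+Q)$. Since also $b\le1-1/\kappa$, we have $1-\theta\ge1/\kappa=\beta\ell$. So Theorem 1 applies.

Here $D=\mathcal O(\kappa)$, $\ell=\mathcal O(\kappa^3)$ and $E_0\le D\sqrt{\Delta_y}+\kappa M=\mathcal O(\kappa)$. The bound (5) is thus $\mathcal O(\kappa^4/K+\kappa^3/K)$, and $K=\mathcal O(\kappa^4\epsilon^{-1})$ iterations suffice. Each uses $N+2$ gradients and $Q+1$ matrix-vector products. ∎

## F Proof of Corollary 2

Put $h=\eta\mu=c/(2Q\kappa^2)$, so that $h\le1/(2\kappa)$. Bernoulli's inequality gives $1-b\le Qh$, and hence

$$
a\Big(1+\frac{(1-b)\kappa}c\Big)\le\Big(1-\frac1\kappa\Big)\Big(1+\frac1{2\kappa}\Big)\le1-h .
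$$

Since also $b\le1-h$, we have $1-\theta\ge h=\beta\ell$. So Theorem 1 applies. Substituting $\ell\le4\kappa^2D=\mathcal O(\kappa^3)$ and $E_0\le cD\sqrt{\Delta_y}+\kappa M$ into (5) gives the stated rate.

Each iteration uses $\mathcal O(1)$ evaluations, which proves the claim for $c=\sqrt\kappa$. For $c=\kappa$, the $\lceil\kappa\ln\kappa\rceil$ preliminary steps with stepsize $1/L$ multiply $\Delta_y$ by at most $\kappa^{-2}$. The rate becomes $\mathcal O(\kappa^4/K)$, and for $\epsilon\le1$ the cost of these steps is of lower order. ∎
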